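\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{cite,bm}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\va}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{\textbf{Optimal Expressive Power and One-Pass Training of Frozen Random Neural Networks on Low-Dimensional Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ReLU networks with $m$ parameters can approximate Lipschitz functions on a $k$-dimensional subset of $\R^d$ at the rate $m^{-1/k}$, but the known constructions fit their hidden layers to the subset. We show that this is unnecessary. We construct a random network with two hidden layers and $m$ neurons which is drawn once and then frozen. With high probability, its output layer alone achieves the optimal uniform rate for all $k$-dimensional sets and all Lipschitz functions simultaneously, up to a factor polynomial in $d$ and $\log m$. The same network achieves the rate $m^{-\beta/k}$ for smoothness $1\le\beta\le1+k/2$. For Lipschitz functions on any one set, a random projection of the input removes the dependence on $d$. Two hidden layers are necessary: in high dimension, the best exponent for one frozen ReLU layer is exactly $1/(k+1)$, whatever the distribution of its weights. For $L$ independent random layers of steep clipped ReLUs and $k\ge2$, the exponent is exactly $1/(k+2^{1-L})$. Finally, one pass of stochastic gradient descent on the output layer of our network attains the minimax regression rate up to logarithmic factors.
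\end{abstract}

\section{Introduction}

Data in high dimensions often lie on a set of much smaller intrinsic dimension, such as a manifold or the set of sparse vectors. This is a standard explanation for the success of neural networks, and approximation theory supports it. Following Shaham-Cloninger-Coifman \cite{SCC}, it was shown by Chen-Jiang-Liao-Zhao \cite{CJLZ}, Schmidt-Hieber \cite{SH} and Nakada-Imaizumi \cite{NI} that deep ReLU networks with about $m$ weights approximate $\beta$-smooth functions on a $k$-dimensional set with error $m^{-\beta/k}$. See Nagler-Langer \cite{NL} for recent refinements. In these results the hidden weights are built from an atlas or a covering of the set. To find them from data, one has to solve a non-convex problem.

Cai-Li-Sun-Wang \cite{CLSW} proposed to let random matrices capture the structure of the data. They place a frozen random projection in every layer, so that fewer weights have to be trained. Using the restricted isometry property (RIP) of the first projection, they proved the rate $m^{-c/(k\log(d/k))}$ for Lipschitz functions of $k$-sparse vectors in $\R^d$, and a similar rate on manifolds. Karnik-Wang-Iwen \cite{KWI} extended the argument to general sets. These rates are far from $m^{-1/k}$, and everything after the first projection still has to be trained. The question behind the proposal therefore remains: how much expressive power is lost when the hidden layers are random and know nothing about the data?

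Several results bear on this question. Random feature models \cite{RR,Bach} are mostly analyzed in mean square for one input distribution, a setting in which kernel methods are known to adapt to the intrinsic dimension \cite{HS}. Hsu et al.\ \cite{HSSV} gave upper and lower bounds for one random ReLU layer on the full cube. Dasgupta-Tosh \cite{DT} showed that a random layer can adapt to a manifold if its thresholds are tuned to the data distribution. Dirksen et al.\ \cite{DGJS} and Becchetti-Russo-Skorupinski \cite{BRS} bounded the width at which random layers make separated data linearly separable or linearly independent.

In this paper we freeze all hidden weights and train only the output layer. Up to logarithmic factors, the best uniform error for Lipschitz functions on $k$-dimensional sets in high dimension is as follows.
\begin{center}
\begin{tabular}{l|c|l}
\hline
Frozen hidden layers, $O(m)$ neurons & Error & Upper and lower bounds\\ \hline
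One ReLU layer, best distribution & $m^{-1/(k+1)}$ & Theorems \ref{thm:iid} and \ref{thm:one}\\
$L$ independent clipped ReLU layers, $k\ge2$ & $m^{-1/(k+2^{1-L})}$ & Theorem \ref{thm:iid}\\
Two ReLU layers, best distribution & $m^{-1/k}$ & Theorem \ref{thm:proj}, Remark \ref{rem:opt}\\ \hline
\end{tabular}
\end{center}
The last rate is optimal even among methods that know the set and choose $m$ parameters continuously. Our main result, Theorem \ref{thm:main}, says more. A single draw of the network works for \emph{all} sets at once, including sets chosen after the draw, and its error on each set is controlled by the covering radius of that set. No regularity of the set is assumed. The network also adapts to the smoothness of the target.

The exponents have a simple explanation. A $k$-dimensional set may contain $\va^{-k}$ well separated points in a ball of radius $O(\va)$. A hyperplane chosen without seeing the data meets this ball with probability about $\va$, so one layer needs $\va^{-1}\cdot\va^{-k}$ neurons. Our first layer winds the input space around a torus at all dyadic scales, which makes every such ball large. This costs about $\va^{-1}$ neurons, shared by the whole second layer, and the total becomes $\va^{-1}+\va^{-k}$. A similar additive cost appears in the memorization results of Rajput et al.\ \cite{RSPK}.

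Section \ref{sec:rip} contains the two restricted isometry estimates that we need. Section \ref{sec:two} constructs the network and proves the main theorem. Section \ref{sec:depth} determines the effect of depth, and Section \ref{sec:train} treats training.

\section{Random Projections, Random Neurons and Restricted Isometry}\label{sec:rip}

\subsection{Low-Dimensional Sets and Smooth Functions}

We write $\|\cdot\|$ for the Euclidean norm and $B^d$ for the closed unit ball of $\R^d$. The letters $C,c$ denote positive constants, which are universal unless stated otherwise. For a nonempty bounded set $K$, let $\cN(K,r)$ be the least number of closed balls of radius $r$ that cover $K$. The covering radius is
\[
e_N(K)=\inf\{r>0:\cN(K,r)\le N\}.
\]
For real $k,R\ge1$, we call $K\subset B^d$ a \emph{$(k,R)$-set} if
\[
\cN(K,r)\le(R/r)^k\quad\mbox{for all }0<r\le1.
\]
In this case $e_N(K)\le RN^{-1/k}$.

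For $\beta\ge1$, let $\cH^\beta_d$ be the class of functions $f:\R^d\to\R$ such that
\[
|f|\le1,\qquad \Lip(f)\le1,\qquad |\Delta_{\bm h}^{\lceil\beta\rceil}f|\le\|\bm h\|^\beta\quad\mbox{for all }\bm h\in\R^d,
\]
where $\Delta_{\bm h}f=f(\cdot+\bm h)-f$. It contains a multiple of the usual H\"older ball of order $\beta$. By McShane's theorem \cite{McShane} and truncation, any $1$-Lipschitz function from a subset of $\R^d$ to $[-1,1]$ extends to an element of $\cH_d^1$.

\subsection{Stable Embedding by Random Projections}

A \emph{Gaussian projection} to $\R^n$ is a matrix with $n$ rows and independent $N(0,1/n)$ entries. The following standard estimate needs no condition number, because it allows a small additive error.

\begin{lem}\label{lem:proj}
Let $K\subset B^d$ be a $(k,R)$-set, $m\ge2$, $0<\rho\le1/m$ and $n\ge Ck\log(R/\rho)$. With probability at least $1-1/m$, a Gaussian projection $\bm A$ to $\R^n$ satisfies
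\[
\big|\,\|\bm A(\bm x-\bm x')\|-\|\bm x-\bm x'\|\,\big|\le\tfrac12\max\{\|\bm x-\bm x'\|,\rho\}\quad\mbox{for all }\bm x,\bm x'\in K\cup\{\bm0\}.
\]
\end{lem}

\begin{proof}
The matrix deviation inequality \cite{LMPV} states that for a symmetric set $T\subset B^d$ of Gaussian width $w(T)$, with probability at least $1-2e^{-u^2}$,
\[
\sup_{\bm t\in T}\big|\|\bm{At}\|-\|\bm t\|\big|\le C(w(T)+u)/\sqrt n.
\]
Let $T$ be the image of the differences $\bm x-\bm x'$ under the $\rho^{-1}$-Lipschitz map $\bm v\mapsto\bm v/\max\{\|\bm v\|,\rho\}$. Then $\cN(T,r)\le4(2R/(r\rho))^{2k}$ for $r\le1$. Dudley's inequality gives $w(T)\le C\sqrt{k\log(R/\rho)}$. Take $u^2=\log(2m)$.
\end{proof}

\subsection{Random Neurons Satisfy a One-Sided RIP}

The next lemma shows that one sample of neurons can replace every square integrable superposition of them. Inequality \eqref{eq:rip} is a one-sided form of the RIP for bounded systems \cite{RV}; see also \cite{SST}. We prove it by the sampling argument of \cite{SFBL}, and then dualize it as in the theory of Kolmogorov widths \cite{Kashin}.

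\begin{lem}\label{lem:sample}
Let $u_1,\dots,u_M$ be measurable functions from a probability space $(\Omega,P)$ to $[-1,1]$. Let $\omega_1,\dots,\omega_q$, $q\ge2$, be independent samples from $P$, and put $\Lambda=C\log^2q\,\log(3M)$. With probability at least $1-q^{-2}$, for every $a\in L^2(P)$ there is $\bm\theta\in\R^q$ such that
\[
\|\bm\theta\|\le\frac{7\|a\|_{L^2}}{\sqrt q},\qquad
\max_{1\le l\le M}\Big|\E[au_l]-\sum_{i=1}^q\theta_iu_l(\omega_i)\Big|\le\|a\|_{L^2}\sqrt{\frac\Lambda q}.
\]
\end{lem}

\begin{proof}
Write $\hat P$ and $\hat\E$ for the empirical measure and mean. We first show that, with the stated probability,
\begin{equation}\label{eq:rip}
\E h^2\le49\,\hat\E h^2+\frac\Lambda q\|\bm c\|_1^2\quad\mbox{for all }h=\sum_lc_lu_l.
\end{equation}
Let $t$ range over $2^{-1},\dots,2^{-\lceil\log_2\sqrt q\rceil}$, and set
\[
s_t=\lceil32t^{-2}\log(2q)\rceil,\qquad \tau_t=\frac2q\big(s_t\log(3M)+3\log q\big).
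\]
For any event $S$, the variable $\exp(q(P(S)/2-\hat P(S)))$ has mean at most $1$. Hence $P(S)\le2\hat P(S)+\tau$ except with probability $e^{-q\tau/2}$. By a union bound, with probability at least $1-q^{-2}$,
\begin{equation}\label{eq:level}
P(|\tilde h|>3t/4)\le2\hat P(|\tilde h|>3t/4)+\tau_t
\end{equation}
for every $t$ and every average $\tilde h$ of $s_t$ functions from $\{\pm u_l\}$.

Suppose $\|\bm c\|_1=1$. Form $\tilde h$ by drawing $\operatorname{sign}(c_l)u_l$ with probability $|c_l|$, independently $s_t$ times. At each $\omega$, Hoeffding's inequality gives $|\tilde h-h|\le t/4$ except with probability $1/q$. Averaging \eqref{eq:level} over $\tilde h$, we get
\[
P(|h|>t)\le2\hat P(|h|>t/2)+\tau_t+3/q.
\]
Pointwise we have $h^2\le1/q+\sum_t4t^2\mathbf 1_{|h|>t}$ and $\sum_t8t^2\mathbf 1_{|h|>t/2}\le49h^2$. There are $O(\log q)$ values of $t$, and $t^2\tau_t\le C\log q\log(3M)/q$. This proves \eqref{eq:rip}.

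Now consider the compact convex set of vectors $(\sum_i\theta_iu_l(\omega_i))_{l\le M}+\bm v$, where $\|\bm\theta\|\le7\|a\|_{L^2}/\sqrt q$ and $\|\bm v\|_\infty\le\|a\|_{L^2}\sqrt{\Lambda/q}$. Its support function at $\bm c$ is
\[
\|a\|_{L^2}\Big(7(\hat\E h^2)^{1/2}+\sqrt{\Lambda/q}\,\|\bm c\|_1\Big)\ge\|a\|_{L^2}(\E h^2)^{1/2}\ge\sum_lc_l\E[au_l].
\]
So the set contains $(\E[au_l])_{l\le M}$.
\end{proof}

\section{Optimal Expressive Power of Two Frozen Layers}\label{sec:two}

\subsection{The Network}

The input is $\bm y\in B^n$, where $n\ge2$. Given a budget of $m\ge8n$ neurons, put
\[
J=\Big\lfloor\log_2\frac m{4n}\Big\rfloor,\qquad q=\Big\lfloor\frac m{2(J+1)}\Big\rfloor,\qquad D=2n(J+1).
\]
For $0\le j\le J$, define
\[
\bm z_j(\bm y)=\big(e^{\mathrm i2^ly_\nu}\big)_{1\le\nu\le n,\ 0\le l\le j}\in\mathbb C^{n(j+1)}=\R^{2n(j+1)}.
\]
This is the positional encoding used in \cite{NeRF}. Let $\tilde{\bm z}_j$ be obtained by replacing each exponential by its piecewise linear interpolant on the grid $2^{-J}\mathbb Z$.

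The first hidden layer consists of the $n2^{J+1}\le m/2$ neurons $\ReLU(y_\nu-t)$, with $t\in2^{-J}\mathbb Z\cap[-1,1)$. On $B^n$, each $\tilde{\bm z}_j$ is an affine function of this layer. The second hidden layer contains, for each $j$, $q$ independent neurons
\[
\sigma_j(\bm y;\bm w,b)=\ReLU(\bm w\cdot\tilde{\bm z}_j(\bm y)-b).
\]
Here $\bm w$ is uniform on the unit sphere of $\R^{2n(j+1)}$, and $b$ is independent and uniform on $[-2\sqrt D,2\sqrt D]$. Let $\bm\Phi(\bm y)$ be the vector of these at most $m/2$ neurons. The output of the network is $\bm\theta\cdot\bm\Phi(\bm y)$, and $\bm\theta$ is the only trainable parameter.

As in the architecture of \cite{CLSW}, the two layers are connected through a frozen low-dimensional bottleneck, here $\tilde{\bm z}_J\in\R^D$. Evaluating the network therefore takes $O(mn\log m)$ operations. The maps $\bm z_j$ and $\tilde{\bm z}_j$ are $2^{j+1}$-Lipschitz, and
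\begin{equation}\label{eq:z}
\|\bm z_j\|,\ \|\tilde{\bm z}_j\|\le\sqrt D,\qquad \|\bm z_j-\tilde{\bm z}_j\|\le\sqrt n\,4^{j-J},\qquad |\sigma_j|\le3\sqrt D.
\end{equation}

\subsection{Expressive Power on Arbitrary Sets}

Let $\kappa=(n\log m)^{C_0}$ and $\kappa_\beta=(n\log m)^{C(\beta)}$, where $C_0$ is a large universal constant and $C(\beta)$ is a large constant depending only on $\beta$. We have not tried to optimize these exponents.

\begin{thm}\label{thm:main}
Suppose $m\ge\kappa$. With probability at least $1-1/m$, the map $\bm\Phi$ has both of the following properties.
\begin{itemize}
\item[(a)] For every nonempty $K\subset B^n$ and every $f\in\cH_n^1$, there is $\bm\theta$ with $\|\bm\theta\|\le1$ and
\[
\sup_K|f-\bm\theta\cdot\bm\Phi|\le\kappa\Big(e_{\lfloor m/\kappa\rfloor}(K)+\frac1m\Big).
\]
\item[(b)] For all $k,R\ge1$, every $(k,R)$-set $K\subset B^n$, every $1\le\beta\le1+k/2$ and every $f\in\cH_n^\beta$, there is $\bm\theta$ with $\|\bm\theta\|\le\kappa_\beta$ and
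\[
\sup_K|f-\bm\theta\cdot\bm\Phi|\le\kappa_\beta R^\beta m^{-\beta/k}.
\]
\end{itemize}
\end{thm}

\begin{rem}\label{rem:opt}
For every $K\subset B^n$, any linear space of dimension $m$ has worst-case error at least $e_m(K)/2$ on $\cH_n^1$, even if the space is designed for $K$. To see this, let $0<s<e_m(K)$ and choose $\bm y_0,\dots,\bm y_m\in K$ at mutual distances greater than $s$. The functions
\[
f_{\bm v}=\sum_iv_i\ReLU(s/2-\|\cdot-\bm y_i\|),\qquad\|\bm v\|_\infty=1,
\]
belong to $\cH_n^1$. Some nonzero combination of the evaluations at the $\bm y_i$ annihilates the space. If $\bm v$ is its sign vector, the error for $f_{\bm v}$ is at least $s/2$.

The same bound holds for nonlinear methods whose $m$ parameters depend continuously on $f$, since by the Borsuk-Ulam theorem some $f_{\bm v}$ and $-f_{\bm v}$ receive the same parameters. This is the argument of DeVore-Howard-Micchelli \cite{DHM}, who also give the lower bound $m^{-\beta/k}$ on a $k$-dimensional cube. The faster rates of very deep networks \cite{Yarotsky} rely on discontinuous parameter selection.
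\end{rem}

To prove the theorem, we write $f$ as a superposition of second-layer neurons and apply Lemma \ref{lem:sample}. These neurons act in dimension $D$, which is of order $n\log m$, so a constant exponential in $D$ would destroy the rate. We avoid such constants by using a mollifier that is almost constant on its support. Fix a smooth $\chi_0:\R\to[0,1]$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\varphi_\delta$ be the probability density on $\R^p$ proportional to $\chi_0(p(1-\|\bm\zeta\|/\delta))$. The next lemma is a quantitative version of Radon inversion, a familiar tool for shallow networks \cite{MSX}.

\begin{lem}\label{lem:ridge}
Let $p\ge2$ and $\delta>0$, and let $Z\subset\R^p$ be finite. Let $F$ be measurable, with $|F|\le1$ and $F=0$ outside $Z+\delta B^p$. Then $G=F*\varphi_\delta$ is $Cp/\delta$-Lipschitz. Moreover, there are smooth functions $g_{\bm w}:\R\to\R$ such that, for $\bm w$ uniform on the unit sphere,
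\[
G(\bm\zeta)=\E\,g_{\bm w}(\bm w\cdot\bm\zeta),\qquad
\E\|g_{\bm w}^{(s)}\|_{L^2(\R)}^2\le C\delta\,(p/\delta)^{2s}\,\cN(Z,\delta/p)\quad(s=0,1,2).
\]
\end{lem}

\begin{proof}
Write $\varphi=\varphi_\delta$, and let $v$ be the volume of $\delta B^p$. Since $(1-1/p)^p\ge1/4$, we have
\[
\varphi\le4/v,\qquad\|\nabla\varphi\|\le C(p/\delta)/v,\qquad|\Delta\varphi|\le C(p/\delta)^2/v.
\]
This gives the Lipschitz bound. By covering $Z$ with balls of radius $\delta/p$, we also get
\[
\|F\|_{L^2}^2\le\cN(Z,\delta/p)(1+1/p)^pv\le3v\,\cN(Z,\delta/p).
\]
Let $c_p=(2\pi)^{-p}|S^{p-1}|$. Fourier inversion in polar coordinates gives the representation, with
\[
g_{\bm w}(t)=\operatorname{Re}\ c_p\int_0^\infty\hat F(r\bm w)\hat\varphi(r)r^{p-1}e^{\mathrm irt}\,dr.
\]
By Plancherel's theorem on $\R$ and then on $\R^p$,
\[
\E\|g_{\bm w}^{(s)}\|_{L^2}^2\le2\pi\|F\|_{L^2}^2\ \sup_{r>0}\ c_pr^{p-1}r^{2s}\hat\varphi(r)^2.
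\]
For a smooth real radial function $\psi$ supported in $\delta B^p$, we have, as in the radial lemma of Strauss \cite{Strauss},
\[
c_pr^{p-1}\hat\psi(r)^2\le2c_p\int_r^\infty|\hat\psi(u)\hat\psi'(u)|u^{p-1}du
\le2\|\psi\|_{L^2}\big\|\,\|\bm\zeta\|\psi\big\|_{L^2}\le2\delta\|\psi\|_{L^2}^2.
\]
The choices $\psi=\varphi$ and $\psi=\Delta\varphi$ prove the cases $s=0$ and $s=2$, because the factors $v$ cancel. The case $s=1$ follows from $\|g'\|_{L^2}^2\le\|g\|_{L^2}\|g''\|_{L^2}$.
\end{proof}

Let $\mathcal B_j$ be the Banach space of bounded continuous real functions on $\R^n$ whose Fourier transform is supported in $2^jB^n$, with the supremum norm. By Bernstein's inequality, $\Lip(g)\le2^j\|g\|_\infty$ for $g\in\mathcal B_j$. The point of the next lemma is that the frequency $2^j$ enters the norm bound only through a covering number.

\begin{lem}\label{lem:band}
Let $K\subset B^n$ be finite, $0\le j\le J$, and $g\in\mathcal B_j$ with $\|g\|_\infty\le1$. There is a function $a(\bm w,b)$ such that
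\[
\|a\|_{L^2}^2\le CD^5\,\cN\Big(K,\frac{2^{-j}}{16D}\Big),\qquad
\max_{\bm y\in K}\big|g(\bm y)-\E[a\,\sigma_j(\bm y)]\big|\le CD^24^{j-J}.
\]
\end{lem}

\begin{proof}
Let $p=2n(j+1)$, $\delta=1/8$ and $Z=\bm z_j(K)$. If $\|\bm\zeta-\bm z_j(\bm y)\|\le\delta$ for some $\bm y\in K$, define $\bm\pi(\bm\zeta)\in\R^n$ by
\[
\pi_\nu(\bm\zeta)=y_\nu+2^{-j}\arg\big(\zeta_{\nu,j}\,e^{-\mathrm i2^jy_\nu}\big),
\]
where $\arg$ is the principal value. Note that $|\arg(1+u)|\le2|u|$ for $|u|\le1/8$.

We check that $\bm\pi(\bm\zeta)$ does not depend on $\bm y$. Another choice $\bm y'$ satisfies $\|\bm z_j(\bm y)-\bm z_j(\bm y')\|\le1/4$. We have $|y_\nu-y'_\nu|\le2$, and $|e^{\mathrm it}-1|\ge|t|/2$ for $|t|\le2$. Induction on $l$ then gives $2^l|y_\nu-y_\nu'|\le1/2$ for $l=0,\dots,j$. So the two values of $2^j\pi_\nu(\bm\zeta)$ differ by at most $1$. Both are arguments of $\zeta_{\nu,j}$, hence they are equal.

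Let $\bm U$ have density $\varphi_\delta$. Its law is invariant under rotations of the complex coordinates. Therefore $\bm\pi(\bm z_j(\bm y)+\bm U)$ has the same law as $\bm y+\bm V$, where
\[
V_\nu=2^{-j}\arg(1+U_{\nu,j}),\qquad\|\bm V\|\le2^{-j}/4.
\]
The operator $h\mapsto\E h(\cdot+\bm V)$ maps $\mathcal B_j$ to itself. By Bernstein's inequality, it is within $1/4$ of the identity in operator norm. So there is $h\in\mathcal B_j$ with $\|h\|_\infty\le4/3$ and $\E h(\cdot+\bm V)=g$. Let $F=h\circ\bm\pi$ on $Z+\delta B^p$ and $F=0$ elsewhere. Then $G=F*\varphi_\delta$ satisfies
\[
G(\bm z_j(\bm y))=g(\bm y)\quad\mbox{for all }\bm y\in K.
\]

Take $g_{\bm w}$ from Lemma \ref{lem:ridge}. Let $\chi$ be a smooth cutoff which equals $1$ on $[-\sqrt D,\sqrt D]$, is supported in $(-2\sqrt D,2\sqrt D)$, and has $|\chi|,|\chi'|,|\chi''|\le C$. For $|t|\le\sqrt D$,
\[
g_{\bm w}(t)=\int(\chi g_{\bm w})''(b)\ReLU(t-b)\,db.
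\]
Thus $a(\bm w,b)=4\sqrt D\,(\chi g_{\bm w})''(b)$ satisfies
\[
\E[a\,\sigma_j(\bm y)]=G(\tilde{\bm z}_j(\bm y)),\qquad\|a\|_{L^2}^2\le CD^5\cN\big(Z,1/(8D)\big).
\]
The first assertion follows because $\bm z_j$ is $2^{j+1}$-Lipschitz. The second follows from \eqref{eq:z} and $\Lip(G)\le CD$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We write $\lambda$ for factors of the form $(n\log m)^{C}$, where $C$ depends only on $\beta$ and may change from line to line. In Steps 1 and 2 these factors do not depend on $C_0$.

\emph{Step 1: the good event.} Let $\Gamma\subset B^n$ be an $m^{-4}$-net of $B^n$ with at most $(3m^4)^n$ points. For each $j$, apply Lemma \ref{lem:sample} to the following functions of $(\bm w,b)$:
\[
\frac{\sigma_j(\bm y)}{3\sqrt D},\qquad\frac{\sigma_j(\bm y)-\sigma_j(\bm y')}{2^{j+1}\|\bm y-\bm y'\|}\qquad(\bm y,\bm y'\in\Gamma,\ \bm y\ne\bm y').
\]
Here $\Lambda\le Cn\log^3m$, and the total failure probability is at most $(J+1)q^{-2}\le1/m$. Let $\bm\Phi_j$ be the $j$-th block of $\bm\Phi$. On the good event, for every $j$ and every $a$, there is $\bm\theta_j$ with $\|\bm\theta_j\|\le\lambda\|a\|_{L^2}/\sqrt m$ such that the function $\E[a\sigma_j]-\bm\theta_j\cdot\bm\Phi_j$ on $\Gamma$ has supremum norm and Lipschitz constant at most
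\[
\lambda2^j\|a\|_{L^2}/\sqrt m.
\]
This event does not involve $K$ or $f$, and the rest of the proof is deterministic.

\emph{Step 2: approximation up to a Lipschitz remainder.} Let $f\in\cH_n^\beta$ and $0\le I\le J$. We claim that there are $\bm\theta$ with $\|\bm\theta\|\le\eta$ and $g\in\eta\cH_n^1$ such that
\begin{equation}\label{eq:step}
\sup_K|f-\bm\theta\cdot\bm\Phi-g|\le\lambda\big(2^{-I\beta}+(1+\eta)m^{-2}\big),
\end{equation}
where
\begin{equation}\label{eq:eta}
\eta=\frac\lambda{\sqrt m}\sum_{j=0}^I2^{j(1-\beta)}\,\cN\Big(K,\frac{2^{-j}}{32D}\Big)^{1/2}.
\end{equation}

We use Jackson's construction. Fix a Schwartz probability density on $\R$ whose Fourier transform is supported in $[-1,1]$. Let $\bm W$ be $\sqrt n$ times a vector of $n$ independent samples from it, so that $\E\|\bm W\|^\beta\le\lambda$. Put
\[
T_jf=f-(-1)^{\lceil\beta\rceil}\E\,\Delta_{2^{-j}\bm W}^{\lceil\beta\rceil}f.
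\]
This is a linear combination of the functions $\E f(\cdot+l2^{-j}\bm W)$ with $1\le l\le\lceil\beta\rceil$, so it lies in $\mathcal B_j$. Also $\|f-T_jf\|_\infty\le\lambda2^{-j\beta}$. Hence $f_0=T_0f$ and $f_j=T_jf-T_{j-1}f$ satisfy $f_j\in\mathcal B_j$ and $\|f_j\|_\infty\le\lambda2^{-j\beta}$.

Let $K'$ consist of the points of $\Gamma$ that are within $m^{-4}$ of a point of $K$. Then $\cN(K',2^{-j}/(16D))\le\cN(K,2^{-j}/(32D))$ for $j\le J$. Apply Lemma \ref{lem:band} to $K'$ and a multiple of $f_j$. We obtain functions $a_j$ with
\[
\|a_j\|_{L^2}\le\lambda2^{-j\beta}\cN\Big(K,\frac{2^{-j}}{32D}\Big)^{1/2}
\]
such that, on $K'$,
\[
\Big|f-\sum_{j=0}^I\E[a_j\sigma_j]\Big|\le\lambda2^{-I\beta}+\lambda\sum_{j=0}^I2^{-j\beta}4^{j-J}\le\lambda(2^{-I\beta}+m^{-2}).
\]
Apply Step 1 to each $a_j$, and set $\bm\theta_j=\bm0$ for $j>I$. Then $\|\bm\theta\|\le\eta$, and the function $\sum_j\E[a_j\sigma_j]-\bm\theta\cdot\bm\Phi$ extends from $\Gamma$ to some $g\in\eta\cH_n^1$. This proves \eqref{eq:step} on $K'$. The function $f-\bm\theta\cdot\bm\Phi-g$ has Lipschitz constant at most $1+m^{3/2}\eta+\eta$ on $B^n$, so \eqref{eq:step} holds on $K$ as well.

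\emph{Step 3: proof of (a).} Let $\beta=1$, $N=\lfloor m/\kappa\rfloor$ and $r=e_N(K)+1/m$. If $32Dr>1$, take $\bm\theta=\bm0$. Otherwise let $I$ be the largest integer in $[0,J]$ with $2^{-I}\ge32Dr$. Then $2^{-I}\le64Dr+8n/m$, and all covering numbers in \eqref{eq:eta} are at most $N$. So $\eta\le\lambda/\sqrt\kappa\le1/2$ if $C_0$ is large.

By Step 2, every $f\in\cH_n^1$ is thus within $\lambda r$ on $K$ of a function $\bm\theta\cdot\bm\Phi+g$, where $\|\bm\theta\|\le1/2$ and $2g\in\cH_n^1$. Apply the same statement to $2g$, and continue. Summing the geometric series gives a coefficient vector of norm at most $1$ and an error of at most $2\lambda r\le\kappa r$.

\emph{Step 4: proof of (b).} Let $r=Rm^{-1/k}$. If $32Dr>1$, take $\bm\theta=\bm0$. Otherwise define $I$ as in Step 3, so that $2^{-I}\le\lambda r$. For $j\le I$,
\[
\cN\big(K,2^{-j}/(32D)\big)\le(32DR2^j)^k\le m2^{(j-I)k}.
\]
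Since $1-\beta+k/2\ge0$, it follows that $\eta\le\lambda2^{I(1-\beta)}\le\lambda r^{\beta-1}\le\lambda$. By (a), the remainder $g$ in \eqref{eq:step} can be approximated with coefficients of norm at most $\eta$ and with error
\[
\eta\kappa\big(R(2\kappa/m)^{1/k}+1/m\big)\le\lambda r^\beta.
\]
Finally $\beta/k\le3/2$, so $m^{-2}\le r^\beta$. The total error is at most $\lambda r^\beta$.
\end{proof}

\subsection{Functions with Sparse Inputs and Functions on Manifolds}

For inputs in $\R^d$, we may take $n=d$ in Theorem \ref{thm:main}. For Lipschitz functions on one fixed set, we can instead follow \cite{CLSW} and project the input first. The projection is absorbed in the weights of the first layer, so the network still has two hidden layers.

\begin{thm}\label{thm:proj}
Let $K\subset B^d$ be a $(k,R)$-set, $n\ge Ck\log(Rm)$ and $m\ge\kappa$. Let $\bm A$ be a Gaussian projection to $\R^n$. With probability at least $1-2/m$, for every $f\in\cH_d^1$ there is $\bm\theta$ with $\|\bm\theta\|\le4$ and
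\[
\sup_{\bm x\in K}\big|f(\bm x)-\bm\theta\cdot\bm\Phi(\bm{Ax}/2)\big|\le C\kappa\Big(e_{\lfloor m/\kappa\rfloor}(K)+\frac1m\Big)\le C\kappa^2Rm^{-1/k}.
\]
\end{thm}

\begin{rem}
The bound does not involve $d$. With $n=\lceil\log^2m\rceil$, the network does not depend on $k$ or $R$ either, and the theorem applies for all large $m$. Every compact $k$-dimensional $C^1$ submanifold of $B^d$ is a $(k,R)$-set for some $R$, and its condition number plays no role.

The $k$-sparse vectors of $B^d$ form a $(k,3ed/k)$-set. After rescaling by $\sqrt k$ and adding the output bias $f(\bm0)$, the error on the $k$-sparse vectors of $[-1,1]^d$ is at most
\[
\Lip(f)\,d\,\big(k\log(dm)\big)^C\,m^{-1/k}.
\]
So the exponent $c/(k\log(d/k))$ of \cite{CLSW} improves to the optimal $1/k$, although no hidden weight is trained.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:proj}]
Assume the events of Theorem \ref{thm:main} and of Lemma \ref{lem:proj} with $\rho=1/m$. Then $K_0=\bm AK/2$ lies in $B^n$, and $e_N(K_0)\le2e_N(K)+1/m$ for every $N$. The function
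\[
F(\bm y)=\inf_{\bm x'\in K}\big(f(\bm x')+4\|\bm y-\bm{Ax}'/2\|\big)
\]
is $4$-Lipschitz. For $\bm x,\bm x'\in K$ we have $2\|\bm A(\bm x-\bm x')\|\ge\|\bm x-\bm x'\|-1/m$. Hence $|F(\bm{Ax}/2)-f(\bm x)|\le1/m$ on $K$. Truncate $F$ to $[-1,1]$, and apply Theorem \ref{thm:main}(a) to $F/4$ and $K_0$.
\end{proof}

\section{The Effect of Depth in Frozen Networks}\label{sec:depth}

Our lower bounds hold already in mean square, and for a target chosen before the network is drawn. For a finite set $K$ and a linear space $V$ of functions, put
\[
\err(f,V,K)=\inf_{h\in V}\frac1{|K|}\sum_{\bm x\in K}(f(\bm x)-h(\bm x))^2.
\]
This is at most the square of the best uniform error. Let $\ell=\lceil\log_2m\rceil$. When $d\ge\ell$, we regard $\R^\ell$ as a subspace of $\R^d$.

\begin{lem}\label{lem:cluster}
Let $d\ge\ell$, $1\le N\le m$ and $r=N^{-1/k}/2$. There is a set $Q\subset rB^\ell$ of $N$ points such that every translate $K=\bm\xi+Q$ with $\bm\xi\in\frac12B^\ell$ is a $(k,1)$-set with the following property. If $V$ is a random linear space and $\E\dim(V|_K)\le N/2$, then $\E\err(f,V,K)\ge r^2/32$ for some $f\in\cH_d^1$.
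\end{lem}

\begin{proof}
By comparing volumes, a maximal $r/2$-separated subset of $rB^\ell$ has at least $2^\ell\ge N$ points. Let $Q$ consist of $N$ of them. Then $\cN(K,s)=1$ for $s\ge r$, and $\cN(K,s)\le N\le s^{-k}$ for $s<r$. Every function $K\to\{\pm r/4\}$ extends to an element of $\cH_d^1$. For independent uniform signs, the mean of $\err(f,V,K)$ is $\frac{r^2}{16}(1-\dim(V|_K)/N)$. Average over $V$, and then fix the signs.
\end{proof}

\subsection{One Frozen Layer Loses One Dimension}

\begin{thm}\label{thm:one}
Let $k\ge1$, let $m$ be sufficiently large in terms of $k$, and let $d\ge\log_2m$. Let $(\bm w_i,b_i)_{i\le m}$ have an arbitrary joint distribution, and let $V$ be spanned by the affine functions and the neurons $\ReLU(\bm w_i\cdot\bm x-b_i)$. Then there are a finite $(k,1)$-set $K\subset B^d$ and $f\in\cH_d^1$ such that
\[
\big(\E\err(f,V,K)\big)^{1/2}\ge c\,\big(m\sqrt{\log m}\big)^{-1/(k+1)}.
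\]
\end{thm}

\begin{proof}
Use Lemma \ref{lem:cluster} with $N=\lceil C_1(m\sqrt\ell)^{k/(k+1)}\rceil$, which is at most $m$ for large $m$. Choose $\bm\xi$ uniformly in $\frac12B^\ell$. Its one-dimensional marginals have density at most $C\sqrt\ell$. So a fixed neuron fails to be affine on $\bm\xi+rB^\ell$ with probability at most $Cr\sqrt\ell$. Hence there is a value of $\bm\xi$ for which
\[
\E\dim(V|_K)\le\ell+1+Cmr\sqrt\ell\le\ell+1+C(m\sqrt\ell)^{k/(k+1)}\le N/2,
\]
if $C_1$ is a large universal constant. Since $r\ge c(m\sqrt\ell)^{-1/(k+1)}$, the lemma gives the result.
\end{proof}

\begin{rem}
One layer is also suboptimal in every fixed dimension $d>k$. Replace $Q$ by a $d$-dimensional cubic grid with $N$ points and spacing $N^{-1/k}$. This is a $(k,C_d)$-set of diameter at most $C_dN^{1/d-1/k}$. The same proof gives the lower bound $c\,m^{-1/(k+1-k/d)}$ for large $m$, with $c$ depending on $d$ and $k$. These arguments use that a ReLU has only one kink, and they do not apply to periodic activations.
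\end{rem}

\subsection{Each Independent Random Layer Halves the Loss}

The first layer in Section \ref{sec:two} was designed for its purpose. We now consider the architecture of \cite{CLSW} with all weights drawn independently, and with the steep clipped ReLU
\[
\varsigma(t)=\ReLU(mt)-\ReLU(mt-1)\in[0,1]
\]
as activation. Let $n=\lceil\log^2m\rceil$ and $\bm x^{(0)}=\bm x$. For $l=1,\dots,L$, set
\begin{equation}\label{eq:iid}
\bm\zeta^{(l)}=\bm A^{(l)}\bm x^{(l-1)},\qquad
x_i^{(l)}=m^{-1/2}\,\varsigma\big(\bm w_i^{(l)}\cdot\bm\zeta^{(l)}-b_i^{(l)}\big),\quad1\le i\le m.
\end{equation}
Here $\bm A^{(l)}$ is a Gaussian projection to $\R^n$, $\bm w_i^{(l)}$ is uniform on the unit sphere, and $b_i^{(l)}$ is uniform on $[-3,3]$. This is a ReLU network of depth $L$ and width $2m$. Let $V_L$ be spanned by the constants and all the functions $x_i^{(l)}$ with $1\le l\le L$.

\begin{thm}\label{thm:iid}
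Let $L\ge1$ and $\alpha=2^{1-L}$. Let $k,R\ge1$ with $k+\alpha\ge2$. There are $C,c>0$, depending only on $k,R,L$, such that the following hold for $m\ge C$.
\begin{itemize}
\item[(a)] For every $d$ and every $(k,R)$-set $K\subset B^d$, with probability at least $1-C/m$,
\[
\sup_{f\in\cH_d^1}\ \inf_{h\in V_L}\ \sup_K|f-h|\le(\log m)^C\,m^{-1/(k+\alpha)}.
\]
It suffices to use the last layer for $h$.
\item[(b)] If $d\ge\log_2m$, there are a finite $(k,1)$-set $K\subset B^d$ and $f\in\cH_d^1$ such that
\[
\big(\E\err(f,V_L,K)\big)^{1/2}\ge c\,m^{-1/(k+\alpha)}.
\]
\end{itemize}
\end{thm}

\begin{rem}
For $L=1$ the hypothesis holds for all $k\ge1$, so the exponent in Theorem \ref{thm:one} is sharp. Bietti-Bach \cite{BB} observed that the limiting kernel of a network of step functions becomes rougher with each layer. Theorem \ref{thm:iid} determines what this roughness gives at finite width.
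\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
In this proof, constants may depend on $k,R,L$.

\emph{Step 1: distances.} Let $X\subset B^d$ be fixed, with $|X|\le m^C$. Put $t_0=(\log m)/m$ and $\alpha_l=2^{1-l}$. For $\bm x,\bm x'\in X$, write $t=\|\bm x-\bm x'\|$ and $d_l=\|\bm\zeta^{(l)}(\bm x)-\bm\zeta^{(l)}(\bm x')\|$. We claim that with probability at least $1-1/m$, for all $l\le L$ and all pairs,
\begin{equation}\label{eq:dist}
\|\bm\zeta^{(l)}(\bm x)\|\le2,\qquad d_l\le C(t+t_0)^{\alpha_l},\qquad d_l\ge\frac{c\,t^{\alpha_l}}{\sqrt n}\ \ \mbox{if }t\ge m^{-3/4}.
\end{equation}
Expose the matrices in order. By the Johnson-Lindenstrauss lemma, except with probability $m^{-2}$, the matrix $\bm A^{(l)}$ preserves all norms and distances in $\bm x^{(l-1)}(X)$ up to a factor $2$. As $\|\bm x^{(l-1)}\|\le1$, this gives the first bound, and also the case $l=1$.

Given $\bm\zeta^{(l)}$, the quantity $\|\bm x^{(l)}(\bm x)-\bm x^{(l)}(\bm x')\|^2$ is an average of $m$ independent variables in $[0,1]$ with a common mean $\mu$. For $u,u'\in[-2,2]$,
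\[
|u-u'|-1/m\le\int_{-3}^3\big(\varsigma(u-b)-\varsigma(u'-b)\big)^2db\le|u-u'|.
\]
Therefore $cd_l/\sqrt n-1/m\le6\mu\le d_l$. By Chernoff's bound, except with probability $m^{-2}$, the average lies between $\mu/2-Ct_0$ and $2\mu+Ct_0$ for all pairs. Hence
\[
cd_l/\sqrt n-Ct_0\le d_{l+1}^2\le C(d_l+t_0).
\]
Since $t_0=o(m^{-3/4}/n)$, the claim follows by induction.

\emph{Step 2: proof of (b).} Take $K=Q$ in Lemma \ref{lem:cluster}, with $N=\lceil C_1m^{k/(k+\alpha)}\rceil$. For large $m$ we have $N\le m$ and $r\ge t_0$. The function $x_i^{(l)}$ is constant on $K$ unless $b_i^{(l)}$ falls in an interval of length at most $\operatorname{diam}\bm\zeta^{(l)}(K)+1/m$, and this interval is independent of $b_i^{(l)}$. By \eqref{eq:dist}, this happens with probability at most $Cr^{\alpha_l}+2/m\le Cr^\alpha$. Thus
\[
\E\dim(V_L|_K)\le1+Cmr^\alpha\le Cm^{k/(k+\alpha)}\le N/2
\]
for large $C_1$, and the lemma applies.

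\emph{Step 3: a multiscale representation.} Let $\rho=m^{-2L-1}$, and let $X\subset K$ be a $\rho$-net with $|X|\le m^C$. Condition on all weights except the $\bm w_i^{(L)}$ and $b_i^{(L)}$, and assume \eqref{eq:dist}. Write $\bm z=\bm\zeta^{(L)}$ and $Z=\bm z(X)$. Put
\[
I=\Big\lfloor\frac{\log_2m}{k+\alpha}\Big\rfloor,\qquad\delta_j=\frac{c_12^{-j\alpha}}{\sqrt n}\quad(0\le j\le I),
\]
with $c_1$ small. Since $2^{-I}\ge m^{-1/2}$, the lower bound in \eqref{eq:dist} shows that on $X$,
\begin{equation}\label{eq:sep}
\|\bm z(\bm x)-\bm z(\bm x')\|\le4\delta_j\quad\Longrightarrow\quad\|\bm x-\bm x'\|\le2^{-j}.
\end{equation}
The upper bound shows that, for large $m$, a subset of $X$ of diameter at most $2^{-j}n^{-2/\alpha}$ has an image of diameter at most $\delta_j/n$. So $\cN(Z,\delta_j/n)\le n^C2^{jk}$.

Let $f\in\cH_d^1$. Define $F$ on $\R^n$ by $F(\bm\zeta)=f(\bm x')$, where $\bm x'\in X$ minimizes $\|\bm\zeta-\bm z(\bm x')\|$ and ties are broken by a fixed order. By \eqref{eq:sep}, for $\bm x\in X$ we have $|F-f(\bm x)|\le2^{-j}$ within distance $2\delta_j$ of $\bm z(\bm x)$. Let $S_j$ denote convolution with $\varphi_{\delta_j}$ for $0\le j\le I$. Let $S_{-1}=0$, and let $S_{I+1}$ be the identity. These operators commute, so we have the Calder\'on-type identity
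\[
S_IF=\sum_{j=0}^IS_jF_j,\qquad F_j=(S_{j+1}-S_{j-1})F.
\]
Moreover $|S_IF(\bm z(\bm x))-f(\bm x)|\le2^{-I}$ on $X$, and $|F_j|\le3\cdot2^{-j}$ on $Z+\delta_jB^n$. Setting $F_j$ to zero outside this neighborhood does not change $S_jF_j$ on $Z$.

Apply Lemma \ref{lem:ridge} to each term and sum. We get functions $g_{\bm w}$ with $|f(\bm x)-\E g_{\bm w}(\bm w\cdot\bm z(\bm x))|\le2^{-I}$ on $X$ and
\[
\big(\E\|g_{\bm w}\|_{L^2}^2+\E\|g_{\bm w}'\|_{L^2}^2\big)^{1/2}\le n^C\sum_{j=0}^I2^{j(k+\alpha-2)/2}\le n^C2^{-I}\sqrt m.
\]
The last inequality uses $k+\alpha\ge2$. Let $\chi$ be a smooth cutoff which equals $1$ on $[-2,2]$ and is supported in $(-3,3)$. Put $a(\bm w,b)=6(\chi g_{\bm w})'(b)$. Then
\[
\|a\|_{L^2}\le n^C2^{-I}\sqrt m,\qquad\E\big[a\,\mathbf 1_{b\le\bm w\cdot\bm z(\bm x)}\big]=\E g_{\bm w}(\bm w\cdot\bm z(\bm x))\quad(\bm x\in X).
\]

\emph{Step 4: proof of (a).} The indicator differs from $\varsigma(\bm w\cdot\bm z(\bm x)-b)$ with probability at most $1/m$. By the Cauchy-Schwarz inequality, replacing one by the other costs at most $\|a\|_{L^2}/\sqrt m$. Apply Lemma \ref{lem:sample}, with $q=m$, to the functions $\varsigma(\bm w\cdot\bm z(\bm x)-b)$ for $\bm x\in X$. On an event that does not depend on $f$, we obtain $h=\sqrt m\,\bm\theta\cdot\bm x^{(L)}$ with
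\[
\max_X|f-h|\le n^C2^{-I},\qquad\|\bm\theta\|\le n^C2^{-I}\le1.
\]
It remains to pass from $X$ to $K$. Except with probability $C/m$, Lemma \ref{lem:proj} holds for $\bm A^{(1)}$, and by Markov's inequality $\bm A^{(2)},\dots,\bm A^{(L)}$ have Frobenius norm at most $m$. Each map $\bm\zeta^{(l)}\mapsto\bm x^{(l)}$ is $m$-Lipschitz, so $h$ is an $m^{2L}$-Lipschitz function of $\bm\zeta^{(1)}$. Points of $K$ at distance at most $\rho$ have images under $\bm A^{(1)}$ at distance at most $2\rho$. The additional error is therefore at most $3/m$.
\end{proof}

\section{Training the Network in One Pass}\label{sec:train}

We return to the network of Section \ref{sec:two}. Training it is a linear least squares problem. Because our theorems also bound the norm of the output weights, it is enough to look at each sample once.

Let $\bm\phi(\bm x)$ be either $\bm\Phi(\bm x)$, with $n=d$, or $\bm\Phi(\bm{Ax}/2)$. Fix a draw of the hidden weights in the good event from the proof of Theorem \ref{thm:main} or Theorem \ref{thm:proj}, respectively. Let $(\bm X_t,Y_t)$, $1\le t\le T$, be independent copies of a pair $(\bm X,Y)$ with
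\[
\bm X\in K,\qquad\E[Y\mid\bm X]=f(\bm X),\qquad\operatorname{Var}(Y\mid\bm X)\le\sigma^2.
\]
Nothing else is assumed about the law of $\bm X$. Write $\bm\phi_t=\bm\phi(\bm X_t)$ and $\gamma=1/(9Dm)$. Averaged stochastic gradient descent computes
\[
\bm\theta_0=\bm0,\qquad\bm\theta_t=\bm\theta_{t-1}-\gamma(\bm\theta_{t-1}\cdot\bm\phi_t-Y_t)\bm\phi_t,\qquad\hat f=\frac1T\sum_{t=0}^{T-1}\bm\theta_t\cdot\bm\phi.
\]
Each step takes $O(nd+mn\log m)$ operations.

\begin{thm}\label{thm:sgd}
Let $K$ be a $(k,R)$-set, and let $f\in\cH_d^\beta$ with $1\le\beta\le1+k/2$. If the input is projected, assume $\beta=1$ and $n\ge Ck\log(Rm)$. Let $m=\lceil T^{k/(2\beta+k)}\rceil$, and suppose $m\ge\kappa$. Then
\[
\E\big(\hat f(\bm X)-f(\bm X)\big)^2\le(n\log m)^{C'(\beta)}\,(R^{2\beta}+\sigma^2)\,T^{-\frac{2\beta}{2\beta+k}},
\]
where $C'(\beta)$ depends only on $\beta$.
\end{thm}

\begin{rem}
The exponent is minimax optimal already on a known $k$-dimensional cube \cite{Stone}. For Lipschitz targets with projected input, the bound does not depend on $d$. The analysis of the iteration below follows Bach-Moulines \cite{BM} and Jain et al.\ \cite{JKKNPS}. The new ingredient is the approximation result of Section \ref{sec:two}.
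\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
Take $\bm\theta^*$ from Theorem \ref{thm:main}(b) or Theorem \ref{thm:proj}. Put $r=f-\bm\theta^*\cdot\bm\phi$ and $\va=\sup_K|r|$. Let $\xi_t=Y_t-f(\bm X_t)$ and $\bm H=\E\bm\phi_t\bm\phi_t^\top$. By \eqref{eq:z}, $\gamma\|\bm\phi_t\|^2\le1$. We can write $\bm\theta_t-\bm\theta^*=\bm u_t+\bm v_t$, where $\bm u_0=-\bm\theta^*$, $\bm v_0=\bm0$, and
\[
\bm u_t=\bm u_{t-1}-\gamma\big(\bm u_{t-1}\cdot\bm\phi_t-r(\bm X_t)\big)\bm\phi_t,\qquad
\bm v_t=(\bm I-\gamma\bm\phi_t\bm\phi_t^\top)\bm v_{t-1}+\gamma\xi_t\bm\phi_t.
\]
Let $\bar{\bm u}$ and $\bar{\bm v}$ be the averages over $0\le t<T$. Expanding the square gives
\[
\|\bm u_t\|^2\le\|\bm u_{t-1}\|^2-\gamma(\bm u_{t-1}\cdot\bm\phi_t)^2+\gamma\va^2.
\]
Summing over $t$ and using convexity, we get $\E\,\bar{\bm u}^\top\bm H\bar{\bm u}\le\|\bm\theta^*\|^2/(\gamma T)+\va^2$.

Since $(\bm I-\gamma\bm\phi_t\bm\phi_t^\top)^2\preceq\bm I-\gamma\bm\phi_t\bm\phi_t^\top$, induction gives
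\[
\E\bm v_t\bm v_t^\top\preceq\gamma\sigma^2(\bm I-\gamma\bm H)+\gamma^2\sigma^2\bm H=\gamma\sigma^2\bm I.
\]
For $t\ge s$, the conditional mean of $\bm v_t$ given the first $s$ samples is $(\bm I-\gamma\bm H)^{t-s}\bm v_s$. Hence
\[
\E\,\bar{\bm v}^\top\bm H\bar{\bm v}\le\frac{2\sigma^2}T\sum_{i\ge0}\operatorname{tr}\big(\gamma\bm H(\bm I-\gamma\bm H)^i\big)\le\frac{2\sigma^2m}T.
\]
As $\hat f-f=\bar{\bm u}\cdot\bm\phi+\bar{\bm v}\cdot\bm\phi-r$, we conclude that
\[
\E\big(\hat f(\bm X)-f(\bm X)\big)^2\le6\va^2+\big(27D\|\bm\theta^*\|^2+6\sigma^2\big)\frac mT.
\]
Inserting the bounds on $\va$ and $\|\bm\theta^*\|$ and the value of $m$ completes the proof.
\end{proof}

\end{document}
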